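\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sbar}{\overline{s}}

\title{\LARGE\bf UNSAT Certificates with $m+1$ Sensors for Secure State Reconstruction in Polynomially Flat Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of the state of a discrete-time nonlinear system from $p$ noise-free sensors, at most $\sbar$ of which are attacked. Solvers based on Satisfiability Modulo Theory (SMT) learn certificates, that is, sets of sensors whose measurements contradict each other. For flat systems, the known bound on the size of a certificate is $p-2\sbar+1$. We prove that $m+1$ sensors suffice, where $m$ is the number of inputs, regardless of the state dimension, the degrees, and the sensor redundancy. The result holds when the dynamics, its inverse, the flat output, the flat parametrization, and the sensors are polynomial, for almost every input over a window of polynomial length. The SMT procedure then ends after $O(p^{m+1})$ iterations. The bound $m+1$ is attained, and it fails for exceptional inputs, for trigonometric sensors, and for controllable systems that are only sparse flat.
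\end{abstract}

\section{Introduction}

An adversary who controls a few sensors of a cyber-physical system can make them report anything. A model of the physical system offers a defense, since false measurements may be incompatible with the true ones. Finding the state that explains all but a few sensors is known as \emph{secure state reconstruction}. With at most $\sbar$ attacked sensors, it is possible when the system remains observable after the removal of any $2\sbar$ sensors~\cite{Fawzi,Flat}. The difficulty lies in the search for the attacked sensors.

For linear systems this search is well studied. It is NP-hard in general, but it splits along the eigenspaces of the dynamics and takes polynomial time when all geometric multiplicities equal one~\cite{Mao}. The SMT approach~\cite{LinearSMT} prunes the search by learning \emph{UNSAT certificates}: sets of sensors that cannot all be telling the truth. The smaller the certificates, the fewer of them there are to learn.

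Less is known for nonlinear systems. Shoukry et al.~\cite{Flat} extended the SMT approach to differentially flat systems. They obtained certificates with $p-2\sbar+1$ of the $p$ sensors, and the bound $\binom{p}{p-2\sbar+1}$ on the number of iterations. They also pointed out that the linear theory cannot be imported by feedback linearization, which needs the unknown state. Later methods run through combinatorially many subsets of sensors~\cite{Chong,Tan}. Kim et al.~\cite{Kim} reduce their number when the measurements can be decomposed into redundant local groups. To our knowledge, no earlier result bounds the size of certificates by the number of inputs for a general class of nonlinear systems.

We show that flatness gives such a bound. Consider a flat system with $m$ inputs that is polynomial in the sense of Definition~\ref{def:flat}, with arbitrary polynomial sensors. For almost every input over a long enough window,
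\begin{quote}
\emph{if every $m+1$ sensors can be explained by some state, then one state explains all the sensors}
\end{quote}
(Theorem~\ref{th:main}). The statement is global, and it assumes neither stability nor observability. It makes the number of SMT iterations polynomial in $p$ for fixed $m$, however many sensors are attacked (Theorem~\ref{th:iter}). As in~\cite{Flat}, we count iterations and do not bound the cost of individual solver calls. The class contains controllable linear systems with invertible dynamics and discretized lattices of polynomial oscillators. It does not contain the quadrotor of~\cite{Flat}.

For linear dynamics and linear sensors, our theorem is the analogue for modules of the Helly property of cosets in abelian groups~\cite{Domokos}. Helly properties of cosets in algebraic groups are studied in~\cite{DomokosSzabo}; the group generated by our dynamics is in general infinite-dimensional. The main new step is Theorem~\ref{th:key}, an all-or-nothing law for what a set of sensors can reveal about an indecomposable layer of the state. We use classical ideas along the way: quotients by indistinguishability~\cite{Sussmann,HK}, the Borel--Serre argument on fibrations of Euclidean space~\cite{BS}, and universal inputs~\cite{Sontag79,Sontag02}. Our finite-dimensionality argument is in the spirit of the theory of primitive Lie algebras~\cite{Guillemin}, but does not use their classification.

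Section~\ref{sec:problem} states the problem. Section~\ref{sec:geom} develops the geometry of indistinguishability. Section~\ref{sec:smt} derives the bounds on certificates and iterations and examines the hypotheses. Section~\ref{sec:case} gives a case study, and Section~\ref{sec:concl} concludes.

\section{The Secure State Reconstruction Problem}
\label{sec:problem}

\subsection{Notation}
We write $\cl$ for Zariski closure. Manifolds are finite-dimensional, and topological terms refer to the Euclidean topology unless stated otherwise. For an equivalence relation $\theta$, the class of a point $x$ is $\theta(x)$, and $\theta(P)$ is the union of the classes meeting a set $P$. We call $P$ \emph{saturated} if $\theta(P)=P$.

\subsection{Dynamics and Attack Model}
We consider the system
\begin{equation}
x^{(t+1)}=f(x^{(t)},u^{(t)}),\qquad y_i^{(t)}=h_i(x^{(t)})+a_i^{(t)},\quad i=1,\dots,p,
\label{eq:sys}
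\end{equation}
with state in $\R^n$ and known input in $\R^m$. The maps $f$ and $h_i$ are polynomial, of degree at most $d\ge2$ in $x$, and $h_i$ may be vector valued. The signal $a_i$ is arbitrary for at most $\sbar$ attacked sensors and is zero for the others. The attacker may know the state and the whole input. We put $f_u=f(\cdot,u)$ and, for a word $w=(u_1,\dots,u_k)$, $f_w=f_{u_k}\circ\dots\circ f_{u_1}$.

We use flatness in its usual sense~\cite{Fliess,Diwold}: trajectories are parametrized by a \emph{free} output with $m$ components. This output need not be measured.

\begin{definition}[Polynomially Flat System]
\label{def:flat}
System~\eqref{eq:sys} is \emph{polynomially flat} if each $f_u$ has an inverse, polynomial in $(x,u)$, and there are integers $r,k$ and polynomial maps $\varphi,\psi,\omega$ such that
\[
x^{(t)}=\varphi(z^{(t)},\dots,z^{(t+r-1)}),\qquad u^{(t)}=\psi(z^{(t)},\dots,z^{(t+r)})
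\]
defines a bijection from the sequences $z:\Z\to\R^m$ onto the two-sided state and input trajectories, with inverse $z^{(t)}=\omega(x^{(t)},u^{(t-k)},\dots,u^{(t+k)})$.
\end{definition}

This is assumed throughout, except in Proposition~\ref{prop:sharp}. The sequence $z=0$ gives an equilibrium $(x_0,u_0)$. Let $(A,B)$ be the linearization there, and let $\gamma$ be the largest geometric multiplicity of an eigenvalue of $A$.

\begin{proposition}
\label{prop:steer}
There is a word $w(x,x')$ of length $r$, polynomial in $(x,x')$, such that $f_{w(x,x')}(x)=x'$ and $w(x_0,x_0)=(u_0,\dots,u_0)$. Moreover, $\gamma\le m$.
\end{proposition}
\begin{proof}
Let $\sigma(x)=(z^{(0)},\dots,z^{(r-1)})$ be the flat output of the trajectory with $x^{(0)}=x$ and constant input $u_0$. Then $\sigma$ is polynomial, $\varphi(\sigma(x))=x$, and $\sigma(x_0)=0$. Take for $w(x,x')$ the $r$ inputs that $\psi$ produces from the concatenation $(\sigma(x),\sigma(x'))$. Differentiating $f_{w(x_0,x')}(x_0)=x'$ at $x'=x_0$ shows that $(A,B)$ is controllable. Hence $[A-\lambda I\ \ B]$ has rank $n$ for every $\lambda$, so $\gamma\le m$.
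\end{proof}

\subsection{Problem Formulation}
Fix an input $u=(u_1,\dots,u_\tau)$ and let $x^*$ be the state at the start of the window. Let $Y_i$ collect the $\tau+1$ measurements of sensor $i$, and put
\[
H_{u,i}(x)=\big(h_i(x),\,h_i(f_{u_1}(x)),\,\dots,\,h_i(f_{u}(x))\big).
\]
A set $I$ of sensors is \emph{consistent} if some $x\in\R^n$ satisfies $H_{u,i}(x)=Y_i$ for all $i\in I$. Otherwise it is a \emph{conflict}. Every conflict contains an attacked sensor.

Two states are \emph{indistinguishable} by sensor $i$ if $h_i\circ f_w$ takes the same value at both for every word $w$, including the empty one. The system is \emph{$q$-sparse observable} if no two distinct states in $\R^n$ are indistinguishable by each of $p-q$ sensors. The \emph{$q$-sparse flatness} of~\cite{Flat} asks that any $p-q$ sensors determine the state and the input. Since each $f_u$ is injective, it implies $q$-sparse observability.

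The problem is to find $x$ and $b\in\{0,1\}^p$ such that $\sum_ib_i\le\sbar$ and $H_{u,i}(x)=Y_i$ whenever $b_i=0$. Under $2\sbar$-sparse observability we also require $x=x^*$.

\section{The Geometry of Indistinguishability}
\label{sec:geom}

In this section we work in $X=\C^n$, where the polynomial identities above remain valid. Let $\Gamma$ be the group generated by the automorphisms $f_u$, $u\in\C^m$. By Proposition~\ref{prop:steer}, the elements $g_x=f_{w(x_0,x)}\circ f_{u_0}^{-r}$ of $\Gamma$ satisfy $g_x(x_0)=x$, and $g_x^{\pm1}(a)$ is polynomial in $(x,a)$.

\subsection{Congruences}
\begin{definition}
A \emph{congruence} is a $\Gamma$-invariant equivalence relation on $X$ whose classes are algebraic sets.
\end{definition}

Let $R_i\subset X\times X$ be indistinguishability by sensor $i$. Real and complex words define the same relation, because $f_w$ is polynomial in $w$. The set $R_i$ is algebraic, and $f_u\times f_u$ maps it into itself. The descending chain of its iterated images must stabilize, so $f_u\times f_u$ maps it onto itself. Thus $R_i$ is a congruence, and so is $R_I=\bigcap_{i\in I}R_i$.

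We use the classical fact that a nontrivial finite group cannot act freely and continuously on a contractible manifold~\cite[Prop.~2.45]{Hatcher}. The next lemma is the argument of~\cite{BS}.

\begin{lemma}
\label{lem:top}
Consider a fiber bundle of manifolds whose total space is contractible and whose fiber has finitely many components. Then the base and the fiber are contractible.
\end{lemma}
\begin{proof}
By the homotopy sequence, the base has a finite fundamental group. The projection lifts to a bundle over the universal cover of the base, with connected fiber. Over any field, let $a$ and $b$ be the top degrees in which the cover and this fiber have nonzero homology. The term $E^2_{a,b}$ of the Serre spectral sequence is nonzero and survives, so $a=b=0$. The cover is therefore simply connected and acyclic, hence contractible. Its finite deck group acts freely, so it is trivial. The homotopy sequence now shows that the fiber is contractible.
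\end{proof}

\begin{lemma}
\label{lem:cong}
Let $\theta$ and $\theta'$ be congruences.
\begin{enumerate}
\item[(a)] The set $\theta\subset X\times X$ is algebraic, its classes are smooth, and $X\to X/\theta$ is a holomorphic fiber bundle. If $P$ is algebraic, so is $\{x:\theta(x)\subset P\}$.
\item[(b)] The classes of $\theta$ are contractible, hence irreducible. If $\theta'\subset\theta$, then $\theta(x)/\theta'$ is contractible.
\item[(c)] The spaces $V_\theta(x)=T_x\theta(x)$ form a $\Gamma$-invariant algebraic subbundle of $TX$, and $V_{\theta\cap\theta'}=V_\theta\cap V_{\theta'}$. The space $V_\theta(x_0)$ is $A$-invariant.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The stabilizer of a class is transitive on it, so the class is smooth and of pure dimension. Since $\theta(x)=g_x\theta(x_0)$, we have $\theta=\{(x,x'):g_x^{-1}(x')\in\theta(x_0)\}\cong X\times\theta(x_0)$. Thus $\theta$ is a closed submanifold that projects submersively onto $X$. By Godement's criterion~\cite{Serre}, $X/\theta$ is a complex manifold and the quotient map is a submersion. A local section $q\mapsto x(q)$ gives the trivialization $(q,a)\mapsto g_{x(q)}(a)$. The last set in (a) is defined by the conditions $g_x(a)\in P$, $a\in\theta(x_0)$.

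(b) Algebraic sets have finitely many components. Apply Lemma~\ref{lem:top} to $X\to X/\theta$ and then to $\theta(x)\to\theta(x)/\theta'$.

(c) The space $V_\theta(x)$ is the image of $V_\theta(x_0)$ under $dg_x$. The map $X\to X/\theta\times X/\theta'$ is equivariant, so it has constant rank, and the tangent spaces of its fibers are the kernels of its differential. Finally, $f_{u_0}$ preserves $\theta(x_0)$.
\end{proof}

Fix a congruence $\theta$, let $F=\theta(x_0)$, and let $G\subset\Gamma$ be the stabilizer of $F$. Then $g_x\in G$ for $x\in F$. Any $G$-invariant partition of $F$ into algebraic sets extends, by the action of $\Gamma$, to a congruence contained in $\theta$.

\begin{lemma}
\label{lem:orbit}
Let $G$ act linearly on a finite-dimensional space $W$, and let $L$ be the Zariski closure of its image in $GL(W)$. Let $\iota$ be a $G$-equivariant morphism from $F$ to a Grassmannian of $W$. Then $\iota(F)$ is an $L$-orbit, and the unipotent radical of $L$ is transitive on it.
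\end{lemma}
\begin{proof}
The set $\iota(F)$ is constructible and $G$ is transitive on it, so it is Zariski open in its closure. Its closure and its boundary are $G$-invariant and Zariski closed, hence $L$-invariant. So $\iota(F)$ is an $L$-orbit.

The fibers of $\iota$ define a congruence $\theta'$. The induced holomorphic bijection $F/\theta'\to\iota(F)$ is a biholomorphism, so $\iota(F)$ is contractible by Lemma~\ref{lem:cong}(b). The identity component $L^\circ$ is then transitive on it, and the inclusion of a stabilizer in $L^\circ$ is a homotopy equivalence. Maximal compact subgroups of these two connected groups are thus homotopy equivalent closed manifolds, and so have the same dimension. The stabilizer therefore contains a maximal compact subgroup of $L^\circ$. The Zariski closure of that subgroup is a Levi complement to the unipotent radical~\cite{OV}, and the claim follows.
\end{proof}

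\subsection{An All-or-Nothing Law}
We say that $\theta$ \emph{covers} a congruence $M$ if $M\subsetneq\theta$ and no congruence lies strictly between them. Suppose that the $\theta$-class of the state is known. The next theorem says that any further set of sensors either determines the $M$-class or places no restriction on it.

\begin{theorem}
\label{th:key}
Let $\theta$ cover $M$, and let $K\subset\theta$ be a congruence with $K\not\subset M$. Then
\begin{enumerate}
\item[(i)] $V_K+V_M=V_\theta$;
\item[(ii)] every $K$-class meets every $M$-class lying in the same $\theta$-class.
\end{enumerate}
\end{theorem}
\begin{proof}
By homogeneity it suffices to work in $F=\theta(x_0)$. For $N\in\{K,M\}$, let $\pi_N:F\to Q_N=F/N$ be the quotient map. Put
\[
\Delta(x)=d\pi_M(V_K(x))\subset T_{\pi_M(x)}Q_M,\qquad \mathcal E=TF/(V_K+V_M).
\]
Ranks are constant by homogeneity, so $\mathcal E$ is a vector bundle. The classes of $K$ are connected and $K\not\subset M$, so $\Delta(x)\ne0$.

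A vector in $T_qQ_N$ defines a section of $TF/V_N$ along the class $\pi_N^{-1}(q)$, and hence a section of $\mathcal E$ along it. Let $S_N(q)$ be the space of vectors for which this last section vanishes identically. These spaces are transported by the maps $g_x$, so they form a holomorphic subbundle $S_N\subset TQ_N$. Note that
\begin{equation}
S_M(q)=\bigcap_{x\in\pi_M^{-1}(q)}\Delta(x).
\label{eq:SM}
\end{equation}
Step 1 proves (i) when $S_M\neq0$. Steps 2--4 rule out $S_M=0$, and Step 5 proves (ii).

\emph{Step 1: if $S_M\ne0$, then (i) holds.}
Let $P(x)=\cl K(M(x))$. The set $K(M(x))$ is the image of $M(x)\times K(x_0)$ under $(a,b)\mapsto g_a(b)$, so $P(x)$ is irreducible. It is $K$-saturated by Lemma~\ref{lem:cong}(a), and its dimension does not depend on $x$. Consequently,
\[
P(x')=P(x)\iff M(x')\subset P(x).
\]
By Lemma~\ref{lem:cong}(a) again, this relation is a congruence $\widetilde M$, and $M\subset\widetilde M\subset\theta$.

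Take a local section of $S_M$ that is nonzero at $\pi_M(x_0)$. By~\eqref{eq:SM}, it lifts near $x_0$ to a holomorphic vector field with values in $V_K$. For a small nonzero time, the flow of this field maps an open piece of $M(x_0)$ onto an open piece of a different class $M(x')$. It moves points within their $K$-classes, so that piece lies in $P(x_0)$. By irreducibility, $M(x')\subset P(x_0)$. Thus $\widetilde M\ne M$, which forces $\widetilde M=\theta$ and $P(x_0)=F$.

The constructible set $K(M(x_0))$ is then dense in $F$ and has interior points. By Sard's theorem, the restriction of $\pi_K$ to $M(x_0)$ is a submersion at some point. This gives (i) at that point, and hence everywhere.

\emph{Step 2: short chains reach a dense set.}
Put $Z_0(x)=\{x\}$ and $Z_{k+1}(x)=M(K(Z_k(x)))$. As in Step 1, these sets are constructible and have irreducible closures. They increase with $k$, so $\cl Z_{k+1}(x)=\cl Z_k(x)$ for some $k\le n$. By Lemma~\ref{lem:cong}(a), this closure $Z(x)$ is saturated for both $K$ and $M$. It is thus the smallest algebraic set that contains $x$ and is saturated for both.

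If $x'\in Z(x)$, then $Z(x')\subset Z(x)$. Both sets are irreducible of the same dimension, so they are equal. The sets $Z(x)$ are therefore the classes of a congruence that contains $K$ and $M$ and is contained in $\theta$. It must be $\theta$. Hence $Z_n(x_0)$ is dense in $F$.

\emph{Step 3: if $S_M=0$, a finite-dimensional representation appears.}
Let $\mathfrak g$ be the space of regular vector fields $\zeta$ on $F$ that descend to vector fields $\zeta_K$ on $Q_K$ and $\zeta_M$ on $Q_M$. The group $G$ acts linearly on $\mathfrak g$. The values of $\mathfrak g$ fill every tangent space: for a holomorphic curve $x(t)$ in $F$, the velocity of $g_{x(t)}\circ g_{x(0)}^{-1}$ at $t=0$ lies in $\mathfrak g$ and equals $\dot x(0)$ at $x(0)$.

Let $e_\zeta$ be the image of $\zeta$ in $\mathcal E$, and let $\ord_x$ denote the order of vanishing at $x$ on $F$. We claim that there is an integer $c$ such that, for $N\in\{K,M\}$ and all $\zeta\in\mathfrak g$,
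\begin{equation}
\ord_{x'}e_\zeta\ge\ord_xe_\zeta-c\qquad\text{whenever }x'\in N(x).
\label{eq:ord}
\end{equation}
Let $\eta_\zeta$ be the image of $\zeta_N$ in $TQ_N/S_N$. Near $x$, choose coordinates $(\xi,q)$ in which $\pi_N$ is the projection onto $q$, and trivialize the bundles. Then
\[
e_\zeta(\xi,q)=\Lambda(\xi,q)\,\eta_\zeta(q)
\]
for a holomorphic matrix $\Lambda$ that does not depend on $\zeta$. A vector annihilated by all the derivatives $\partial_\xi^\alpha\Lambda(x)$ defines a section of $\mathcal E$ that vanishes on the connected class $N(x)$. It is therefore zero, by the definition of $S_N$. So for some $c$ the matrices $\partial_\xi^\alpha\Lambda(x)$, $|\alpha|\le c$, stacked together, have full column rank. This condition does not depend on the coordinates, so by homogeneity one $c$ serves for all $x$ and both choices of $N$. A holomorphic left inverse near $x$ gives
\[
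\eta_\zeta(q)=\sum_{|\alpha|\le c}\Lambda_\alpha(\xi,q)\,\partial_\xi^\alpha e_\zeta(\xi,q).
\]
Thus $\eta_\zeta$ vanishes at $\pi_N(x)$ to order at least $\ord_xe_\zeta-c$. Near any $x'\in N(x)$, the section $e_\zeta$ is again a holomorphic matrix times $\eta_\zeta$. This proves~\eqref{eq:ord}.

If $\ord_{x_0}e_\zeta>2nc$, then~\eqref{eq:ord} shows that $e_\zeta$ vanishes on $Z_n(x_0)$. By Step 2 it vanishes on $F$. The sections $e_\zeta$ thus form a finite-dimensional space. When $S_M=0$, the equality $e_\zeta=0$ implies $\zeta_M=0$. Hence $W=\{\zeta_M:\zeta\in\mathfrak g\}$ is a finite-dimensional representation of $G$.

\emph{Step 4: $S_M=0$ is impossible.}
Assume $S_M=0$, and let $\iota(x)\subset W$ consist of the fields that vanish at $\pi_M(x)$. It is the kernel of the algebraic surjection $W\to T_xF/V_M(x)$. So $\iota$ is an equivariant morphism to a Grassmannian, constant on $M$-classes.

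Suppose first that $\iota$ is constant, so that a field of $W$ with one zero vanishes identically. Given $v\in V_M(x)$, take $\zeta\in\mathfrak g$ with $\zeta(x)=v$. Then $\zeta_M=0$. The local flow of $\zeta$ preserves $V_K$ and induces the identity on $Q_M$, so $\Delta$ has zero derivative in the direction $v$. Thus $\Delta$ is constant on $M$-classes, and~\eqref{eq:SM} gives $S_M\ne0$, a contradiction.

So $\iota$ is not constant. Since $\theta$ covers $M$, the fibers of $\iota$ are exactly the $M$-classes. By Lemma~\ref{lem:orbit}, $Q_M$ is identified with an orbit of a linear algebraic group $L$ in which the image of $G$ is Zariski dense. Divide $L$ by the kernel of its action. Then $L$ acts faithfully and has a transitive unipotent normal subgroup $U\ne1$.

Every nontrivial closed normal subgroup of $L$ is transitive on $Q_M$. Indeed, $G$ permutes its orbits transitively, so they are all Zariski closed and none is a single point. Their preimages in $F$ define a congruence strictly larger than $M$, which must be $\theta$.

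Apply this to the center $\mathcal V$ of $U$, a nonzero vector group. It is transitive, abelian and faithful, hence simply transitive. Every nonzero $L$-invariant subspace of $\mathcal V$ is also transitive, and so equals $\mathcal V$. The conjugation representation of $L$ on $\mathcal V$ is therefore irreducible, and its image has trivial unipotent radical.

The action of $\mathcal V$ identifies every tangent space of $Q_M$ with $\mathcal V$, equivariantly. In this way $\Delta$ becomes an equivariant morphism from $F$ to a Grassmannian of $\mathcal V$. By Lemma~\ref{lem:orbit} it is constant. Again~\eqref{eq:SM} gives $S_M\ne0$, a contradiction. This completes the proof of (i).

\emph{Step 5: proof of (ii).}
Let $x\in F$. By (i), $\pi_M$ identifies $K(x)/(K\cap M)$ with an open subset of $Q_M$, which is contractible by Lemma~\ref{lem:cong}(b). Its preimage $O=M(K(x))$ is a bundle over it with contractible fiber, so $O$ is contractible. It is open and constructible, hence Zariski open in $F$.

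Suppose that $F\setminus O$ is nonempty, of complex dimension $k<\dim F$. In rational cohomology with compact supports, the sequence
\[
H_c^{2k}(F)\to H_c^{2k}(F\setminus O)\to H_c^{2k+1}(O)
\]
is exact. The middle term is nonzero. The outer terms vanish by Poincar\'e duality, because $F$ and $O$ are contractible. Hence $O=F$, which is (ii).
\end{proof}

\subsection{A Helly Property}
We now combine Theorem~\ref{th:key} with linear algebra at the equilibrium.

\begin{theorem}
\label{th:helly}
For each $i$ in a finite set $I$, let $\mathcal C_i$ be a class of a congruence $R_i$. If every $\gamma+1$ or fewer of these classes have a common point, then all of them do.
\end{theorem}
\begin{proof}
We use induction on $|I|$, and may assume $|I|>\gamma+1$. Fix $j\in I$ and put $I'=I\setminus\{j\}$. For $J\subset I'$, write $\mathcal C_J=\bigcap_{i\in J}\mathcal C_i$ and $V_J=\bigcap_{i\in J}V_{R_i}(x_0)$. By induction, $\mathcal C_{I'}\ne\emptyset$. For an $A$-invariant subspace $V$, let $V^\lambda$ be its generalized eigenspace for $\lambda$.

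For each eigenvalue $\lambda$ there is a set $J\subset I'$ with
\begin{equation}
|J|\le\gamma,\qquad V_J^\lambda=V_{I'}^\lambda.
\label{eq:breadth}
\end{equation}
To see this, work in $\C^n/V_{I'}$. There the cokernel of $A-\lambda I$, and hence its kernel, has dimension at most $\gamma$. The spaces $V_{\{i\}}/V_{I'}$ have zero intersection, so at most $\gamma$ of them already meet this kernel only in zero. Their intersection is invariant and has no eigenvector for $\lambda$, which gives~\eqref{eq:breadth}.

Classes are irreducible, so strict inclusions of congruences increase their dimension. There is therefore a chain
\[
R_j=\theta_0\subset\theta_1\subset\dots\subset\theta_k=X\times X
\]
in which each term covers the preceding one. Let $\Theta_t$ be the $\theta_t$-class containing $\mathcal C_j$. The set $\mathcal C_{I'}$ meets $\Theta_k=X$. We show that if it meets $\Theta_t$, then it meets $\Theta_{t-1}$. Since $\Theta_0=\mathcal C_j$, this proves the theorem.

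Let $x\in\mathcal C_{I'}\cap\Theta_t$, and assume $x\notin\Theta_{t-1}$. Put $\theta=\theta_t$ and $M=\theta_{t-1}$, and write $V_\theta,V_M$ for their tangent spaces at $x_0$. Choose an eigenvalue $\lambda$ with $V_M^\lambda\ne V_\theta^\lambda$, and take $J$ as in~\eqref{eq:breadth}. By hypothesis there is a point $x'\in\mathcal C_J\cap\mathcal C_j$. The pair $(x,x')$ lies in $R_J\cap\theta$ but not in $M$. Theorem~\ref{th:key}(i) gives $(V_J\cap V_\theta)+V_M=V_\theta$. Taking generalized eigenspaces, we obtain
\[
(V_{I'}\cap V_\theta)^\lambda=(V_J\cap V_\theta)^\lambda\not\subset V_M.
\]
So the congruence $K=R_{I'}\cap\theta$ is not contained in $M$. By Theorem~\ref{th:key}(ii), the class $K(x)\subset\mathcal C_{I'}$ meets $\Theta_{t-1}$.
\end{proof}

\section{Secure State Reconstruction Using SMT Solving}
\label{sec:smt}

\subsection{Exciting Inputs}
Indistinguishability involves all inputs, whereas measurements come from a single one. We call an input $u$ \emph{exciting} if, for every sensor $i$ and all $x,x'\in\R^n$,
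\[
H_{u,i}(x)=H_{u,i}(x')\ \Longrightarrow\ (x,x')\in R_i.
\]
The existence of such inputs for polynomial systems goes back to~\cite{Sontag79}, and the dimension count below follows~\cite{Sontag02}. Flatness gives an explicit window.

\begin{lemma}
\label{lem:input}
Let $\ell=r+n+\lfloor n^2\log_2d\rfloor$ and $\tau\ge(2n+1)\ell$. Every input outside a proper algebraic subset of $\R^{m\tau}$ is exciting.
\end{lemma}
\begin{proof}
Fix $i$. An \emph{observable} is a component of $h_i\circ f_w$ for a real word $w$. Let $\mathcal F_k\subset\R(x)$ be the field generated over $\R$ by the observables with $|w|<k$, and let $\mathcal F$ be the union of these fields. Then $\mathcal F_{k+1}$ is generated by $h_i$ and the pullbacks of $\mathcal F_k$ by the automorphisms $f_u$. So if the extension $\mathcal F_{k+1}/\mathcal F_k$ is trivial, or algebraic, the same holds for all later ones. Counting transcendence degrees shows that $\mathcal F$ is algebraic over $\mathcal F_n$.

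Choose a transcendence basis $\beta$ of $\mathcal F_n$ among its generators, which have degree at most $d^n$. Complete it by coordinates $\xi$ to a transcendence basis of $\R(x)$. B\'ezout's inequality gives
\[
[\mathcal F:\R(\beta)]=[\mathcal F(\xi):\R(\beta,\xi)]\le[\R(x):\R(\beta,\xi)]\le d^{n^2}.
\]
Each strict inclusion after $\mathcal F_n$ at least doubles the degree. Therefore $\mathcal F=\mathcal F_{\ell-r}$.

Suppose that real states $x,x'$ agree on all observables with $|w|<\ell$. Any observable $o$ satisfies $Qo=P$, where $P$ and $Q\not\equiv0$ are polynomials in the generators of $\mathcal F_{\ell-r}$. For each word $w$ of length $r$, both $P$ and $Q$ agree at $f_w(x)$ and $f_w(x')$. Hence
\[
Q(f_w(x))\,\big(o(f_w(x))-o(f_w(x'))\big)=0.
\]
By Proposition~\ref{prop:steer}, $w\mapsto f_w(x)$ is onto $\R^n$. The first factor is thus a nonzero polynomial in $w$, and the second vanishes identically. So $(f_w(x),f_w(x'))\in R_i$, and by invariance $(x,x')\in R_i$.

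Now consider the semialgebraic set of real triples $(x,x',u)$ with $(x,x')\notin R_i$ and $H_{u,i}(x)=H_{u,i}(x')$. Take $2n+1$ consecutive blocks of $\ell$ inputs in $u$. By invariance, the two states are outside $R_i$ at the start of every block. Given $x,x'$ and the earlier blocks, the next block must therefore lie in a proper algebraic subset of $\R^{m\ell}$. The set of triples has dimension at most $2n+m\tau-(2n+1)<m\tau$, and so does its projection to the inputs. Take the Zariski closure and the union over $i$.
\end{proof}

In particular, adding to a feedback law an independent dither with a density, however small, gives an exciting input with probability one.

\subsection{Succinct UNSAT Certificates}
We can now state the main result.

\begin{theorem}
\label{th:main}
Let system~\eqref{eq:sys} be polynomially flat, with polynomial sensors. Let the input be exciting, as is almost every input of length $\tau\ge(2n+1)\ell$. Then, for arbitrary measurements $Y_1,\dots,Y_p$, every conflict contains a conflict of at most $\gamma+1\le m+1$ sensors.
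\end{theorem}
\begin{proof}
Suppose that all subsets of $I$ with at most $\gamma+1$ elements are consistent. We show that $I$ is consistent. For $i\in I$, choose a real $x_i$ with $H_{u,i}(x_i)=Y_i$, and put $\mathcal C_i=R_i(x_i)\subset\C^n$. Since the input is exciting, the real solutions of $H_{u,i}(x)=Y_i$ are exactly the real points of $\mathcal C_i$.

By Theorem~\ref{th:helly}, $\mathcal C=\bigcap_{i\in I}\mathcal C_i$ is nonempty. It is a class of $R_I$, and so a contractible manifold by Lemma~\ref{lem:cong}. Complex conjugation preserves $\mathcal C$ and cannot act freely on it. Hence $\mathcal C$ contains a real point, which explains all the sensors in $I$.
\end{proof}

No redundancy is assumed here. For any number of attacked sensors, testing the sets of at most $m+1$ sensors determines all consistent sets. It therefore detects every attack that the full set of sensors can detect.

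\subsection{The Number of Iterations}
We recall the architecture of~\cite{LinearSMT,Flat}. A SAT solver proposes $b$ with $\sum_ib_i\le\sbar$, subject to the clauses learned so far. A theory solver tests the set $I=\{i:b_i=0\}$. If $I$ is consistent, the procedure returns $b$ and a state explaining $I$. Otherwise it finds a conflict $J\subset I$ and learns the clause $\sum_{i\in J}b_i\ge1$.

We take $J$ to be minimal under inclusion: go once through $I$, deleting each sensor whose removal leaves a conflict. This costs at most $p$ further tests. It requires a theory solver that decides consistency for any set of sensors. The implementation in~\cite{Flat} only treats sets of at least $p-2\sbar$ sensors.

\begin{theorem}
\label{th:iter}
Assume the hypotheses of Theorem~\ref{th:main}, and let at most $\sbar$ sensors be attacked.
\begin{enumerate}
\item[(a)] Whatever choices the SAT solver makes, the procedure stops within $1+\sum_{k=1}^{m+1}\binom pk$ iterations. If the system is $2\sbar$-sparse observable, it returns $x=x^*$, and $\supp(b)$ contains every sensor with corrupted measurements.
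\item[(b)] If the system is $(m+1)\sbar$-sparse observable, then $x^*$ is found in at most $\sbar+1$ iterations, without a SAT solver. For $m=1$ this is the optimal redundancy $2\sbar$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The true attack indicator satisfies every learned clause, so the SAT solver always has a proposal. Each new conflict is disjoint from $\supp(b)$, whereas all earlier ones meet it. No conflict is therefore learned twice, and each has at most $m+1$ elements by Theorem~\ref{th:main}. On termination, $x$ and $x^*$ explain at least $p-2\sbar$ common sensors. The input is exciting, so these sensors cannot distinguish the two states, and $x=x^*$. A sensor with $b_i=0$ is then explained by $x^*$.

(b) Start from all the sensors. While the remaining set is a conflict, discard all members of a minimal conflict in it. Each round discards at most $m+1$ sensors, one of which is attacked. The process ends after $t\le\sbar$ rounds, with at least
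\[
p-(m+1)t-(\sbar-t)\ge p-(m+1)\sbar
\]
attack-free sensors left. Any state that explains the remaining set is therefore $x^*$.
\end{proof}

\subsection{The Role of the Hypotheses}
\begin{proposition}
\label{prop:sharp}
Let $n\ge3$. In each of the following settings there are measurements for which conflicts exist and all of them have at least the stated size.
\begin{enumerate}
\item[(a)] Size $m+1$, for a linear flat system with linear sensors and every input.
\item[(b)] Size $n+1$, for a single-input linear flat system with polynomial sensors and one constant input.
\item[(c)] Size $n=p-2\sbar$, for every input, in a controllable two-input polynomial system with polynomial inverse that is $2\sbar$-sparse flat in the sense of~\cite{Flat}.
\item[(d)] Size $n+1$, for a single-input linear flat system with trigonometric sensors and every input.
\end{enumerate}
\end{proposition}
\begin{proof}
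For (a)--(c), let $p=n+2\sbar$ with $\sbar\ge1$. Let $C$ be a $p\times n$ matrix whose square submatrices are all nonsingular. Add the constant $1$ to the true output of sensor $1$. In each case sensors $2,\dots,p$ will determine the state from their first samples, so the full set is a conflict.

(a) Take $n=m$, $x^+=x+u$, and $y=Cx$. Shifting the initial state by $v$ shifts the outputs by the constant $Cv$. Any $m$ sensors are thus consistent.

(b) Take $x_1^+=x_1+u$ and $x_j^+=x_j+x_{j-1}$ for $j\ge2$. The input $u\equiv1$ multiplies $P_x(T)=1+\sum_jx_jT^j$ by $1+T$ modulo $T^{n+1}$. Define polynomials $c_j(x)$ by
\[
(1+T)^{-x_1}P_x(T)\equiv1+c_2T^2+\dots+c_nT^n\pmod{T^{n+1}}.
\]
The map $c=(x_1,c_2,\dots,c_n)$ is a triangular polynomial bijection. Under this input, $c(x^+)=c(x)+e_1$. With the sensors $y=Cc(x)$, any $n$ of them are consistent, as in (a).

(c) Take $x_1^+=x_1+u_1$, $x_j^+=x_j+x_1^{j-2}u_2$ for $j\ge2$, and $y=Cx$. Driving $x_1$ through $n-1$ distinct values gives a Vandermonde system for $u_2$, so the system is controllable. Any $n$ sensors give the state, and two consecutive states give the input. Translations by vectors $v$ with $v_1=0$ commute with the dynamics, so any $n-1$ sensors are consistent.

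(d) Take $x_1^+=x_1+u$ and $x_j^+=x_j+2x_{j-1}$ for $j\ge2$. Let $\Lambda_i=\{v\in\Z^n:v_i\text{ even}\}$ for $i\le n$, and $\Lambda_{n+1}=\{v\in\Z^n:\sum_jv_j\text{ even}\}$. The state matrix is the identity modulo $2$, so it preserves these lattices. Let sensor $i$ embed the torus $\R^n/\Lambda_i$ by sines and cosines. Let sensors $1,\dots,n$ report the trajectory from $0$, and sensor $n+1$ the trajectory from $e_1$. The state $0$ explains all sensors except the last, and $e_k$ explains all except sensor $k$. No state explains all of them, since it would lie in $2\Z^n$ and have an odd coordinate sum.
\end{proof}

Part (c) shows that sparse flatness alone allows almost no improvement on $p-2\sbar+1$. The gain in Theorem~\ref{th:main} comes from the flat parametrization of the plant.

\section{Case Study: A Lattice of Nonlinear Oscillators}
\label{sec:case}

Consider $m$ coupled chains of $N$ oscillators, driven at one end. Let $q_j\in\R^m$ hold the displacements at site $j$, and put $q_0=0$ and $q_{N+1}=u$. The St\"ormer--Verlet discretization with step $\delta>0$ is
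\begin{equation}
q_j^{(t+1)}-2q_j^{(t)}+q_j^{(t-1)}=\delta^2\big(q_{j+1}^{(t)}-2q_j^{(t)}+q_{j-1}^{(t)}+\Phi_j(q_j^{(t)})\big),\qquad 1\le j\le N.
\label{eq:lattice}
\end{equation}
The forces $\Phi_j:\R^m\to\R^m$ are arbitrary polynomials, such as Duffing terms and couplings between the chains. The state $(q^{(t)},q^{(t-1)})$ has dimension $n=2mN$.

Solving~\eqref{eq:lattice} for $q_j^{(t-1)}$ shows that the dynamics has a polynomial inverse. Solving it for $q_{j+1}^{(t)}$ expresses $q_2,\dots,q_N$ and $u$ as polynomials in shifts of the free sequence $q_1$. The system is thus polynomially flat, with $z^{(t)}=q_1^{(t-N)}$ and $r=2N$. Theorems~\ref{th:main} and~\ref{th:iter} apply to any polynomial sensors, including displacements, local energies, and squared distances.

For example, take $m=2$, $p=40$, $\sbar=8$, and an exciting input. Under $16$-sparse flatness, the bounds of~\cite{Flat} are $25$ sensors per certificate and $\binom{40}{25}\approx4\times10^{10}$ iterations. Exhaustive search faces about $10^8$ attack sets. Here each certificate has at most $3$ sensors, and there are at most $10{,}701$ iterations, for every length $N$ and all forces $\Phi_j$.

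\section{Conclusions}
\label{sec:concl}

For polynomially flat systems with polynomial sensors, noise-free measurements, and almost every input over a window of polynomial length, every inconsistency is witnessed by $m+1$ sensors. This bound is optimal, and for fixed $m$ it gives polynomially many SMT iterations. The proof relies on the contractibility of the complex indistinguishability classes. It remains open whether a bound depending only on $m$ holds for algebraic flat systems on other state spaces, or for flat parametrizations that are rational and regular at an equilibrium.

\end{document}
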